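# A Short Proof of the Optimality of Set-Membership NLMS for Filters with Two or More Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The set-membership normalized least mean squares (SM-NLMS) update solves two problems at once. It finds the nearest parameter vector that meets the current error bound, and it finds the smallest spheroid around the part of the previous spheroid that meets this bound. A short and complete proof of both properties, including uniqueness, is given for real or complex data. That part of the previous spheroid is assumed to be nonempty. Minimality of the new spheroid also requires at least two filter parameters, and is shown to fail with one. The proof rests on a single inequality and its case of equality. For a nonempty feasibility set, the same inequality gives nonincreasing parameter error and, with uniformly bounded inputs and a positive error bound, vanishing step sizes.**

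## I. INTRODUCTION

Set-membership filtering (SMF), introduced by Gollamudi, Nagaraj, Kapoor, and Huang [1], seeks filter parameters that keep the output error within a prescribed bound. Its basic adaptive algorithm, SM-NLMS, is a normalized LMS recursion with a data-dependent step size. The main theorem of [1] states that two different design criteria each lead uniquely to this recursion. One criterion is to move the point estimate as little as possible, and the other is to make a spheroidal set estimate as small as possible. Monotonicity and convergence properties are also given in [1], and robustness is studied by Yazdanpanah *et al.* [2].

However, the proof of the main theorem in [1] is a sketch based on figures, and the extension to complex vectors is left to the reader. Complete treatments of the spheroid problem are found in the literature on Chebyshev centers. Beck and Eldar [3] reduce a more general complex problem to a semidefinite program by means of the S-procedure. The closest work, and the simplest complete proof known to the author, is that of Foucart and Liao [4, Theorem 7], whose explicit center specializes to the SM-NLMS estimate. They locate this center using two propositions on regularized least squares. They then prove containment by a lemma with two multipliers, and minimality by a lemma on antipodal points. The cases with and without an update are treated separately, and uniqueness comes from a general theorem on Chebyshev centers.

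This letter gives a direct proof that needs no regularization, multipliers, or auxiliary theorems. The inequality that solves the point-wise problem already says that the new spheroid contains the required set, and its case of equality shows that no other spheroid does as well. The ingredients are classical. The inequality is the obtuse-angle property that underlies projection methods (see, e.g., [5], [6]), and it is verified here in one line. For half-spaces, its interpretation through shrinking spheres belongs to the theory of relaxation methods [7]. Bounding a radius by two antipodal points goes back at least to the hypercircle method of Golomb and Weinberger [8]. That device is used in [4] and is the idea behind the "diameter" in the sketch in [1]. The contribution of this letter is the shortened argument.

Section II fixes the notation. Section III proves the main theorem and deduces the other two theorems of [1].

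## II. SET-MEMBERSHIP FILTERING

A filter with parameter vector $\theta\in\mathbb C^N$ responds to an input $x\in\mathbb C^N$ with the output $\theta^Tx$, which is compared with a desired output $d\in\mathbb C$. The superscripts $T$, $*$, and $H$ denote transpose, conjugate, and conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. Everything below holds unchanged with $\mathbb R$ in place of $\mathbb C$.

Given an error bound $\gamma\ge0$ and a model space $\mathcal D$ of pairs $(x,d)$, the *feasibility set* is

$$\Theta=\{\theta:\ |d-\theta^Tx|\le\gamma\ \text{ for all }(x,d)\in\mathcal D\}.\tag{1}$$

At each time $n\ge1$, a pair $(x_n,d_n)\in\mathcal D$ is observed. It defines the error $e_n(\theta)=d_n-\theta^Tx_n$ and the *constraint set*

$$\mathcal H_n=\{\theta:\ |e_n(\theta)|\le\gamma\}\supseteq\Theta.\tag{2}$$

The set estimate at time $n$ is a *spheroid*, that is, a closed Euclidean ball

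$$\mathcal S_n=\{\theta:\ \|\theta-\hat\theta_n\|^2\le\sigma_n^2\}\tag{3}$$

of radius $\sigma_n\ge0$, centered at the point estimate $\hat\theta_n$. In [1], $\Theta$ is taken to be nonempty and contained in the spheroids. This implies every nonemptiness hypothesis made below.

## III. SET-MEMBERSHIP NLMS ALGORITHM

The two design criteria of [1] are the following.

*Formulation 1—Point-Wise Approach:* Among the points of $\mathcal H_n$, select one nearest to $\hat\theta_{n-1}$.

*Formulation 2—Optimal Bounding Spheroids Approach:* Among the spheroids containing $\mathcal S_{n-1}\cap\mathcal H_n$, select one of least radius (equivalently, least volume).

***Theorem 1:*** Let $\mathcal H_n$ be nonempty, put $\delta_n=e_n(\hat\theta_{n-1})$, and define

$$\hat\theta_n=\hat\theta_{n-1}+\alpha_n\frac{\delta_nx_n^*}{\|x_n\|^2}\tag{4}$$

$$\sigma_n^2=\sigma_{n-1}^2-\alpha_n^2\frac{|\delta_n|^2}{\|x_n\|^2}\tag{5}$$

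where

$$\alpha_n=\begin{cases}1-\gamma/|\delta_n|,&\text{if }|\delta_n|>\gamma\\0,&\text{otherwise.}\end{cases}\tag{6}$$

Then the following statements hold.

i) The vector $\hat\theta_n$ is the unique solution of Formulation 1.

ii) If $\mathcal S_{n-1}\cap\mathcal H_n$ is nonempty, then $\sigma_n^2\ge0$ and $\mathcal S_{n-1}\cap\mathcal H_n\subseteq\mathcal S_n$.

iii) If, in addition, $N\ge2$, then $\mathcal S_n$ is the unique solution of Formulation 2.

The corrections in (4) and (5) are read as zero when $\alpha_n=0$. This covers $x_n=0$, since $e_n$ is then constant and $\mathcal H_n\neq\emptyset$ forces $|\delta_n|\le\gamma$.

*Proof:* Drop the index $n$ from $x$, $e$, $\delta$, and $\alpha$. The step is $v=\hat\theta_n-\hat\theta_{n-1}=\mu\delta x^*$, where $\mu=\alpha/\|x\|^2\ge0$ (and $\mu=0$ if $\alpha=0$). Thus (5) reads $\sigma_n^2=\sigma_{n-1}^2-\|v\|^2$.

Write an arbitrary parameter vector as $\theta=\hat\theta_n+h$. Since $v^Tx=\alpha\delta$,

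$$e(\theta)=(1-\alpha)\delta-x^Th.\tag{7}$$

By (6), $(1-\alpha)|\delta|=\min(|\delta|,\gamma)$. Hence $\theta\in\mathcal H_n$ whenever $x^Th=0$, and in particular $\hat\theta_n\in\mathcal H_n$.

For any $\theta\in\mathcal H_n$, substituting (7) into $v^Hh=\mu\delta^*x^Th$ and using $|e(\theta)|\le\gamma$ gives

$$\operatorname{Re}v^Hh=\mu\big[(1-\alpha)|\delta|^2-\operatorname{Re}\,\delta^*e(\theta)\big]\ \ge\ \mu|\delta|\big[(1-\alpha)|\delta|-\gamma\big]=0,\tag{8}$$

because either $\mu=0$ or $(1-\alpha)|\delta|=\gamma$. Expanding $\|v+h\|^2$ therefore yields

$$\|\theta-\hat\theta_{n-1}\|^2\ \ge\ \|v\|^2+\|\theta-\hat\theta_n\|^2\qquad\text{for all }\theta\in\mathcal H_n,\tag{9}$$

with equality whenever $x^Th=0$.

i) By (9), every point of $\mathcal H_n$ other than $\hat\theta_n$ is at distance greater than $\|v\|$ from $\hat\theta_{n-1}$.

ii) For $\theta\in\mathcal S_{n-1}\cap\mathcal H_n$, (9) gives $\|\theta-\hat\theta_n\|^2\le\sigma_{n-1}^2-\|v\|^2=\sigma_n^2$.

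iii) Since $N\ge2$, there is a vector $u$ with $x^Tu=0$ and $\|u\|=\sigma_n$. The two points $\hat\theta_n\pm u$ lie in $\mathcal H_n$. By equality in (9), their squared distance from $\hat\theta_{n-1}$ is $\|v\|^2+\sigma_n^2=\sigma_{n-1}^2$, so they also lie in $\mathcal S_{n-1}$. Any spheroid with center $c$ and radius $r$ that contains $\mathcal S_{n-1}\cap\mathcal H_n$ thus satisfies

$$r^2\ \ge\ \tfrac12\|\hat\theta_n+u-c\|^2+\tfrac12\|\hat\theta_n-u-c\|^2=\sigma_n^2+\|\hat\theta_n-c\|^2.\tag{10}$$

Hence $r\ge\sigma_n$, and $r=\sigma_n$ forces $c=\hat\theta_n$. ∎

If $\mathcal S_0$ contains a point of $\Theta$, then by ii) every $\mathcal S_n$ contains that point. The nonemptiness hypothesis then holds at all times.

The condition $N\ge2$ is not stated in [1], but iii) is false without it. Take $N=1$, $x_n=1$, $d_n=2$, $\gamma=1$, $\hat\theta_{n-1}=0$, and $\sigma_{n-1}=3$. Then $\mathcal H_n$ is itself a spheroid, with center $2$ and radius $1$. It lies inside $\mathcal S_{n-1}$, so it solves Formulation 2. The recursions give center $1$ and radius $\sqrt8$ instead. The corresponding hypothesis in [4] is that the observation map has a nonzero kernel.

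The brevity of the proof does not depend on the error being scalar. In [4, Theorem 7], the constraint is $\|e(\theta)\|\le\gamma$ with $e(\theta)=s-P\theta$, where $P$ is an orthogonal projector with nonzero kernel and $Ps=s$. Put $\delta=e(\hat\theta_{n-1})$, define $\alpha$ by (6) with $\|\delta\|$ in place of $|\delta|$, and take $v=\alpha\delta$. Since $P\delta=\delta$, one has $e(\theta)=(1-\alpha)\delta-Ph$ and $v^Hh=\alpha\delta^HPh$. Lines (8)–(10), with $P$, $\alpha$, and $\delta^H$ in place of $x^T$, $\mu$, and $\delta^*$, then prove that theorem as well. The lemmas of [4] also serve for a harder problem, in which the prior set is not a ball, and that problem is not addressed here.

Inequality (9) also governs the behavior of the estimates over time, in every dimension $N\ge1$.

***Theorem 2:*** For every $\theta\in\Theta$, the parameter error $\|\theta-\hat\theta_n\|$ under (4) is nonincreasing in $n$. It decreases strictly whenever $\hat\theta_n\ne\hat\theta_{n-1}$.

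*Proof:* Since $\Theta\subseteq\mathcal H_n$, this follows at once from (9). ∎

Convergence follows by telescoping, as in [1]. Summing (9) directly removes the need for an initial spheroid or for a separate treatment of the updating instants.

***Theorem 3:*** Let $\Theta$ be nonempty, let $\gamma>0$, and suppose that $\|x_n\|\le B$ for some constant $B$ and all $n$. Then, for any $\hat\theta_0$,

$$\lim_{n\to\infty}\|\hat\theta_n-\hat\theta_{n-1}\|=0,\qquad\lim_{n\to\infty}\alpha_n=0,\qquad\limsup_{n\to\infty}|\delta_n|\le\gamma.\tag{11}$$

*Proof:* Fix $\theta\in\Theta$. Summing (9) over time gives

$$\sum_{n\ge1}\|\hat\theta_n-\hat\theta_{n-1}\|^2\le\|\theta-\hat\theta_0\|^2,$$

which proves the first assertion. The other two follow because, by (4) and (6),

$$0\le\gamma\alpha_n\le\alpha_n|\delta_n|=\max(|\delta_n|-\gamma,\,0)=\|x_n\|\,\|\hat\theta_n-\hat\theta_{n-1}\|\le B\,\|\hat\theta_n-\hat\theta_{n-1}\|.\qquad∎$$

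The uniform bound on the inputs is also used in the proof in [1], and it cannot be dropped. Let $w$ be a real unit vector, $\gamma=1$, and $\hat\theta_0=w$, and let $\mathcal D$ consist of the pairs $(x_n,d_n)=(2^nw,0)$. Then $0\in\Theta$ and $\hat\theta_n=2^{-n}w$, but $|\delta_n|=2$ and $\alpha_n=1/2$ for all $n$.

## IV. CONCLUSION

Both optimality properties of SM-NLMS have been derived from inequality (9). The inequality identifies the nearest point of the constraint set and supplies the bounding spheroid. When the intersection to be bounded is nonempty and $N\ge2$, its case of equality shows that this spheroid is the unique smallest one. Evaluated at a feasible point, the inequality gives nonincreasing parameter error. Summed over time, it gives vanishing step sizes for uniformly bounded inputs and a positive error bound.
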